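\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\spn}{span}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\def\beginproof{\noindent{\bf Proof:}~ }
\def\endproof{\hfill\rule{1.5mm}{1.5mm}\par\medskip}

\begin{document}

\title{Quasi-optimal interpolation of inverse operators\\ with a square-root number of random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

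\begin{abstract}
We study the preconditioner of Zahm and Nouy, which combines $m$ implicit inverses of a parameter-dependent matrix so as to minimize a Frobenius residual. The best known bound for reaching this minimum within a factor $1+\varepsilon$ is $O(m/\varepsilon)$ linear solves per inverse. We show that $O(\sqrt{m/\varepsilon}+\sqrt{m\ln m})$ solves and transposed solves suffice, with Gaussian right-hand sides drawn in advance. The method rests on a new semi-norm, which approximates the Frobenius norm to relative accuracy $\eta$ on an unknown $L$-dimensional space of matrices from $O(\sqrt{L\ln L}/\eta)$ vectors. It needs no conditioning assumption, allows convex constraints, and yields guarantees that are uniform in the parameter. We also prove that any black-box algorithm, even an adaptive one, needs $\Omega(m^{3/2}/\sqrt\varepsilon)$ solves in total when $\varepsilon$ is below an absolute constant. The method is therefore optimal up to a constant when moreover $\varepsilon\le1/\ln m$.
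\end{abstract}

\section{Introduction}

Consider a family of large linear systems $A(\xi)u(\xi)=b(\xi)$, where $\xi\in\Xi$ and $A(\xi)\in\Rbb^{n\times n}$ is invertible. Suppose that factorizations have been computed at points $\xi_1,\dots,\xi_m$. The inverses $P_i=A(\xi_i)^{-1}$ are then implicit matrices: a product of $P_i$ or $P_i^T$ with a vector costs one solve. Zahm and Nouy \cite{ZN} precondition $A(\xi)$ by an element $P_m(\xi)$ of $Y_m=\spn\{P_1,\dots,P_m\}$ satisfying
\begin{equation}\label{eq:goal}
\|I-P_m(\xi)A(\xi)\|_F\le(1+\varepsilon)\min_{P\in Y_m}\|I-PA(\xi)\|_F .
\end{equation}
The question addressed here is how many solves this requires.

In \cite{ZN}, the norm $\|B\|_F$ is replaced by $\|BV\|_F$, where $V$ is a random matrix with $K$ columns. This costs $mK$ solves. The main result \cite[Proposition 2.5]{ZN} gives \eqref{eq:goal} with probability $1-\delta$ for a Rademacher matrix with $K=O(\varepsilon^{-2}(m\ln(2/\varepsilon)+\ln(n/\delta)))$. Balabanov, Nouy and Pasco \cite{BNP} have since shown that $O(\eta^{-2}(L+\ln(1/\delta)))$ Gaussian vectors preserve the Frobenius norm to relative accuracy $\eta$ on any $L$-dimensional space of matrices. An accuracy $\eta$ of order $\sqrt\varepsilon$ is enough for least-squares problems \cite[Theorem C.2]{Epp}. For fixed $\delta$, the best bound known to us is thus $K=O(m/\varepsilon)$, see also \cite[Section 1.2]{Ams}.

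Square-root savings are known for two neighboring problems. For a single positive semi-definite matrix, Hutch++ \cite{Hutch} lowers the cost of trace estimation from $\eta^{-2}$ to $\eta^{-1}$ by treating a low-rank part separately; a parameter-dependent variant is analyzed in \cite{Matti}. For the approximation of one implicit matrix in an \emph{explicitly known} space of dimension $L$, Amsel et al.\ \cite{Ams} use products on both sides to obtain a factor $3+\varepsilon$, plus a small additive error, from $\widetilde O(\sqrt L/\varepsilon^2)$ adaptive queries. An update to that paper reports a factor $1+\varepsilon$ for finite families, and known sparsity patterns are treated in \cite{MR}. In these approximation results, computations with the approximation space are free. In \eqref{eq:goal} the situation is reversed. The target $I$ is known, the space is not, and each access to one of its $m$ generators is paid for. Even an orthonormal basis is unavailable, and the generators may be arbitrarily close to linearly dependent.

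In this paper, we show that the inner product of an unknown $L$-dimensional space of matrices can be recovered to relative accuracy $\eta$ by multiplying its generators, on the right and on the left, by $O(\sqrt{L\ln L}/\eta)$ Gaussian vectors. As a consequence, \eqref{eq:goal} holds with probability $1-\delta$ for
\[
K=O\big(\sqrt{(m+t)\,t/\varepsilon}\big),\qquad t=\ln(2m/\delta),
\]
and, when $\delta$ is fixed, for $K=O(\sqrt{m/\varepsilon}+\sqrt{m\ln m})$. The cost is $2mK$ solves. The vectors are independent of the problem, as in \cite{ZN}, but the semi-norm built from the products adapts to the space. We prove that without such an adaptation $K$ must grow linearly with $L$. We also prove that $\Omega(m^{3/2}/\sqrt\varepsilon)$ solves are necessary for any algorithm.

The plan is the following. Section \ref{sec:upper} defines the semi-norm, analyzes it, and derives the main result, Proposition \ref{prop:main}, together with versions that are uniform over $\Xi$. Section \ref{sec:lower} contains the two lower bounds and a comparison with earlier estimates.

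\section{Interpolation of the inverse using a two-sided semi-norm}\label{sec:upper}

A matrix is called Gaussian if its entries are independent standard normal variables. We write $\|\cdot\|$ for the Euclidean and operator norms, $X^+$ for the pseudo-inverse, and $x\lesssim y$ when $x\le Cy$. The letter $C$ denotes absolute constants which may change from line to line. If $Q$ has orthonormal columns, $(Q,Q_\perp)$ is an orthogonal matrix.

\subsection{Definition of the semi-norm}

Let $\cM\subset\Rbb^{n\times n}$ be a subspace of dimension at most $L$. For an integer $k\ge1$, we set
\[
s=c_0k,\qquad K=2s,
\]
where $c_0\ge32$ is an absolute integer fixed in (G2) below. Let $V=(V_0,V_1)$ and $W=(W_0,W_1)$, where the four blocks are independent $n\times s$ Gaussian matrices. If $n\le K$, then $BV$ determines $B$ and we take $\|\cdot\|_\star=\|\cdot\|_F$. Otherwise, $\|\cdot\|_\star$ is given by Algorithm \ref{alg}.

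\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $V$, $W$, and the products $BV$, $W^TB$ for $B$ in a spanning set of $\cM$
\ENSURE A semi-norm $\|\cdot\|_\star$ on $\cM$
\STATE Compute a Frobenius-orthonormal basis $(U_i)$ of $\{BV_0:B\in\cM\}$, and let $Q\in\Rbb^{n\times k}$ contain $k$ dominant orthonormal eigenvectors of $\widehat\Lambda=\sum_iU_iU_i^T$
\STATE Compute $R\in\Rbb^{n\times k}$ in the same way from $\{B^TW_0:B\in\cM\}$
\STATE Set $\Psi=W_1^TQ$, $\Omega=R^TV_1$, $a=\|\Psi^+\|_F^2$, $b=\|\Omega^+\|_F^2$, $\theta=\max(0,1-a-b-ab)$
\STATE For $B\in\cM$, set
\begin{align*}
\widehat B&=Q\Psi^+(W_1^TB)+(BV_1)\Omega^+R^T-Q\Psi^+(W_1^TBV_1)\Omega^+R^T,\\
\|B\|_\star^2&=\|\widehat B\|_F^2+\frac{\theta}{s-k}\,\|(I-QQ^T)(BV_1)(I-\Omega^+\Omega)\|_F^2
\end{align*}
\end{algorithmic}
\caption{Construction of the semi-norm.}
\label{alg}
\end{algorithm}

Once $Q$ and $R$ are computed, both matrices inside the norms depend linearly on $B$. Hence $\|\cdot\|_\star$ derives from a semi-inner product $\langle\cdot,\cdot\rangle_\star$. The matrix $\widehat B$ reconstructs the rows of $B$ along $Q$ and its columns along $R$, by the oblique projections used in single-pass low-rank approximation \cite{CW,TYUC}. The second term estimates the remainder, in the spirit of \cite{Hutch}, and $\theta$ compensates for the part of this remainder that leaks into $\widehat B$. The main point to be proved is that one pair $(Q,R)$, of rank much smaller than $L$, serves all elements of $\cM$ at once.

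\subsection{Estimation of the Frobenius norm on a space of implicit matrices}

A \emph{family} is a linear map $\cF:z\mapsto\sum_iz_iF_i$ from a Euclidean space to a space of matrices. Transposes and products with matrices are taken pointwise. We set
\[
\|\cF\|=\max_{\|z\|\le1}\|\cF(z)\|_F,\qquad
\|\cF\|_{HS}^2=\sum_i\|F_i\|_F^2,\qquad
\Lambda(\cF)=\sum_iF_iF_i^T .
\]
We denote by $\Gr(\cF,\cF')$ the matrix with entries $\langle F_i,F_j'\rangle_F$, and we let $\Gr(\cF)=\Gr(\cF,\cF)$, so that $\|\Gr(\cF)\|=\|\cF\|^2$. For a random matrix $Z$, we let $v(Z)=\max(\|\Ebb ZZ^T\|,\|\Ebb Z^TZ\|)$. Besides Gaussian concentration for Lipschitz functions, we use the following known results.

\begin{itemize}
\item[(G1)] The singular values of a $q\times p$ Gaussian matrix, $p\le q$, are within $\sqrt p+u$ of $\sqrt q$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}.
\item[(G2)] If $c_0$ is large enough and $\Gamma$ is Gaussian with $s=c_0k$ columns, then on any given space of matrices of dimension at most $k$, the bound $\|B\Gamma\|_F^2\ge s\|B\|_F^2/4$ holds for all $B$ with probability at least $1-e^{-k}$ \cite[proof of Proposition 3.2]{BNP}.
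\item[(G3)] If $Z\in\Rbb^{L\times L}$ has centered jointly normal entries, then $\|Z\|\le\sqrt{2v(Z)t}$ with probability at least $1-2Le^{-t}$ \cite[Theorem 1.5]{Tropp}.
\item[(G4)] Let $S_j\in\Rbb^{L\times L}$ be independent, symmetric and centered, with $\|\Ebb S_j^p\|\le\frac{p!}2\sigma_j^2r^{p-2}$ for all integers $p\ge2$. Then $\|\sum_jS_j\|\lesssim(t\sum_j\sigma_j^2)^{1/2}+rt$ with probability at least $1-2Le^{-t}$ \cite[Theorem 6.2]{Tropp}.
\end{itemize}

\subsubsection{Products of a family with a Gaussian matrix}

The first lemma is a dimension-free bound of a known type (compare \cite{KMR}), for which we give a direct proof.

\begin{lemma}\label{lem:ell}
Let $[\cF]=\max(\|\cF\|,\|\cF\|_{HS}/\sqrt s)$ and let $\Gamma$ be Gaussian with at most $s$ columns. Then $(\Ebb[\cF\Gamma]^s)^{1/s}\lesssim\sqrt s\,[\cF]$. In particular, $[\cF\Gamma]\lesssim\sqrt s\,[\cF]$ with probability at least $1-e^{-s}$.
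\end{lemma}

\beginproof
Assume $[\cF]=1$. For a fixed matrix $B$, the function $\Gamma\mapsto\|B\Gamma\|_F$ is $\|B\|_F$-Lipschitz with mean at most $\sqrt s\|B\|_F$. Therefore
\[
\Ebb e^{\|B\Gamma\|_F/2}\le e^{\sqrt s\|B\|_F/2+\|B\|_F^2/8}\le e^{s/2+\|B\|_F^2/4}.
\]
Let $g$ be an independent Gaussian vector and let $z$ be a dominant right singular vector of the linear map $\cF\Gamma$. Since $\|\cF(g)\Gamma\|_F\ge\|\cF\Gamma\|\,z^Tg$, we have $\Ebb_ge^{\|\cF(g)\Gamma\|_F/2}\ge e^{\|\cF\Gamma\|^2/8}$. With $\sigma_i\le1$ the singular values of $\cF$, this gives
\[
\Ebb e^{\|\cF\Gamma\|^2/8}\le e^{s/2}\,\Ebb e^{\|\cF(g)\|_F^2/4}
=e^{s/2}\prod_i(1-\sigma_i^2/2)^{-1/2}\le e^{s/2+\sum_i\sigma_i^2/2}\le e^s.
\]
The same bound applies to $\|\cF\Gamma\|_{HS}/\sqrt s$, by considering the one-dimensional family generated by the vertical stack of the $F_i/\sqrt s$. Hence $\Pbb([\cF\Gamma]^2>8(s+u))\le2e^{-u}$ for all $u\ge0$, and both claims follow.
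\endproof

The second lemma shows that the fluctuations of a one-sided estimator are controlled by $\|\Lambda(\cF)\|$. Its proof uses Buchholz's factorization of pairings \cite{Buch}.

\begin{lemma}\label{lem:quad}
Let $\cF$ be a family on $\Rbb^L$ with $\|\cF\|^2\le\alpha$ and $\|\Lambda(\cF)\|\le\beta$. Let $\Gamma$ be Gaussian, let $\Sigma$ be deterministic, and let $Z=\Gr(\cF\Gamma\Sigma)-\|\Sigma\|_F^2\Gr(\cF)$. Then $v(Z)\le3\alpha\beta\|\Sigma\|^2\|\Sigma\|_F^2$, and with probability at least $1-2Le^{-t}$,
\begin{align}
\|Z\|&\lesssim\|\Sigma\|\,\|\Sigma\|_F\sqrt{\alpha\beta t}+\|\Sigma\|^2(\alpha+\beta)t,\label{eq:quad1}\\
\|\cF\Gamma\Sigma\|^2&\lesssim\|\Sigma\|_F^2\,\alpha+\|\Sigma\|^2(\alpha+\beta)t.\label{eq:quad2}
\end{align}
\end{lemma}

\beginproof
For a Gaussian vector $g$, write $X=(F_1g,\dots,F_Lg)=\sum_rg_rX_r$. Then $\sum_rX_r^TX_r=\Gr(\cF)$ and $\sum_rX_rX_r^T=\Lambda(\cF)$. By rotation invariance, $Z$ has the law of $\sum_jw_jS_j$, where the $w_j$ are the squared singular values of $\Sigma$ and the $S_j$ are independent copies of $S=X^TX-\Ebb X^TX$. For $p\ge2$, Wick's formula gives
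\[
\Ebb S^p=\sum_\pi\ \sum_{r_1,\dots,r_{2p}}X_{r_1}^TX_{r_2}\cdots X_{r_{2p-1}}^TX_{r_{2p}} .
\]
Here $\pi$ runs over the pairings of $\{1,\dots,2p\}$ containing no pair $\{2i-1,2i\}$, and paired indices are equal in the inner sum.

Fix $\pi$, and call a pair $\{i<i'\}$ open after position $j$ if $i\le j<i'$. The inner sum is a product $M_1\cdots M_{2p}$ of block matrices. The block rows and block columns of $M_j$ are indexed by the labelings of the pairs open after $j-1$ and after $j$ respectively. A block is zero unless the two labelings agree on their common pairs. In that case it is $X_r^T$ ($j$ odd) or $X_r$ ($j$ even), where $r$ is the label of the pair containing $j$.

Up to permutations, $M_j$ is a direct sum of copies of a block row if $j$ opens its pair, and of a block column if $j$ closes it. The block row of the $X_r^T$ and the block column of the $X_r$ have norm at most $\sqrt\alpha$. The block row of the $X_r$ and the block column of the $X_r^T$ have norm at most $\sqrt\beta$. Positions $1$ and $2$ both open a pair, and positions $2p-1$ and $2p$ both close one, so these four factors contribute at most $\alpha\beta$. Thus
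\[
\|\Ebb S^p\|\le(2p-1)!!\,\alpha\beta(\alpha+\beta)^{p-2}\le\frac{p!}2\,8\alpha\beta\,(2\alpha+2\beta)^{p-2}.
\]
Since $\sum_jw_j^2\le\|\Sigma\|^2\|\Sigma\|_F^2$, the case $p=2$ bounds $v(Z)$, and (G4) yields \eqref{eq:quad1}. Then \eqref{eq:quad2} follows from the arithmetic-geometric mean inequality.
\endproof

\subsubsection{Finding the dominant directions without an orthonormal basis}

Let $(B_i)$ be a Frobenius-orthonormal basis of $\cM$, let $\cB$ be the associated family, and let $\Lambda=\Lambda(\cB)$. Since $\trace\Lambda\le L$, removing $k$ dominant eigenvectors of $\Lambda$ would bring its norm down to $L/k$. The algorithm cannot do this, because computing the $B_i$ requires the very inner product that we want to estimate. It orthonormalizes the products $BV_0$ instead. For $s\ll L$ the map $B\mapsto BV_0$ may have a large kernel in $\cM$. The next lemma shows that this substitution nevertheless loses only a constant.

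\begin{lemma}\label{lem:defl}
If $k^2\ge L$, then $\|Q_\perp^T\Lambda Q_\perp\|\lesssim L/k$ with probability at least $1-3e^{-k}$.
\end{lemma}

\beginproof
Let $\ell_0=L/k$. For $x\in\Rbb^n$, let $\cH(x)$ be the matrix with rows $x^TB_i$, so that $\|\cH(x)\|_F^2=x^T\Lambda x$. We bound $h(x)=s^{-1}\|\cH(x)V_0\|_F^2$ from below and from above.

\emph{Lower bound.} Write $x=x'+x''$, where $x'$ is the orthogonal projection of $x$ on the span of $k$ dominant eigenvectors of $\Lambda$. By (G2), $h(x')\ge x'^T\Lambda x'/4$ for all $x$. The family $x\mapsto\cH(x'')$ has squared norm at most $\ell_0$ and squared Hilbert--Schmidt norm at most $L$. By Lemma \ref{lem:ell}, $h(x'')\lesssim\ell_0\|x\|^2$ for all $x$. Since $h(x)\ge h(x')/2-h(x'')$, with probability at least $1-2e^{-k}$,
\begin{equation}\label{eq:hlow}
h(x)\ge x^T\Lambda x/8-C\ell_0\|x\|^2\qquad\text{for all }x .
\end{equation}

\emph{Upper bound.} Let $v_1,\dots,v_s$ be the columns of $V_0$, and set
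\[
X_j(x)=\frac1s\sum_i(x^TB_iv_j)\,B_iV_0,\qquad
\phi(x)^2=\sum_{j=1}^s\Big\|X_j(x)-\frac1s\Lambda xe_j^T\Big\|_F^2 .
\]
Then $h(x)=\sum_j\langle xe_j^T,X_j(x)\rangle_F$. Each $X_j(x)$ belongs to $\cM V_0$, so $xe_j^T$ may be replaced by its orthogonal projection $\widehat\Pi(xe_j^T)$ on this space. Expanding in the basis $(U_i)$ gives $\sum_j\langle\widehat\Pi(xe_j^T),ye_j^T\rangle_F=x^T\widehat\Lambda y$ for all $y$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hup}
h(x)\le s^{-1}x^T\widehat\Lambda\Lambda x+(x^T\widehat\Lambda x)^{1/2}\phi(x).
\end{equation}

To bound $\phi$, let $T_r(x)=\sum_iB_i^Txe_r^TB_i$ for $1\le r\le n$. The $(r,j')$ entry of $X_j(x)$ is $s^{-1}v_j^TT_r(x)v_{j'}$, and $\trace T_r(x)=(\Lambda x)_r$. Hence
\[
\phi(x)^2=s^{-2}\sum_r\|V_0^TT_r(x)V_0-\Ebb V_0^TT_r(x)V_0\|_F^2 .
\]
By orthonormality,
\[
\sum_r\|T_r(x)\|_F^2=\sum_{i,i'}(x^TB_iB_{i'}^Tx)\langle B_i,B_{i'}\rangle_F=x^T\Lambda x .
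\]
Put $x=(\Lambda+\ell_0I)^{-1/2}z$, and let $\mathcal T(z)$ be the vertical stack of the $T_r(x)$. Then $\|\mathcal T\|\le1$ and $\|\mathcal T\|_{HS}^2\le L/\ell_0\le s$, so $[\mathcal T]\le1$.

We now use the usual Gaussian decoupling \cite{AG}. If $V_0'$ is an independent copy of $V_0$, then $\Gamma=(V_0+V_0')/\sqrt2$ and $\Gamma'=(V_0-V_0')/\sqrt2$ are independent Gaussian matrices, and
\[
V_0^TTV_0-V_0'^TTV_0'=\Gamma^TT\Gamma'+\Gamma'^TT\Gamma
\]
for every $T$. By Jensen's inequality,
\[
\Big(\Ebb\max_{\|z\|\le1}\phi(x)^s\Big)^{1/s}
\le\frac2s\Big(\Ebb\max_{\|z\|\le1}\Big(\sum_r\|\Gamma^TT_r(x)\Gamma'\|_F^2\Big)^{s/2}\Big)^{1/s}\lesssim1 .
\]
The last step applies Lemma \ref{lem:ell} twice. Conditionally on $\Gamma'$, it is applied to $\Gamma$ and the stack of the $(T_r(x)\Gamma')^T$. This stack is a rearrangement of the entries of $\mathcal T(z)\Gamma'$, so it has the same value of $[\cdot]$. The lemma is then applied to $\mathcal T$ and $\Gamma'$. By Markov's inequality, with probability at least $1-e^{-s}$,
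\begin{equation}\label{eq:phi}
\phi(x)^2\lesssim x^T\Lambda x+\ell_0\|x\|^2\qquad\text{for all }x .
\end{equation}

\emph{Conclusion.} These bounds hold for all $x$, so $x$ may depend on $V_0$. Let $\mu=\|Q_\perp^T\Lambda Q_\perp\|$, and let $x$ be a unit vector in the range of $Q_\perp$ with $Q_\perp Q_\perp^T\Lambda x=\mu x$. Since $\trace\widehat\Lambda\le L$, we have $x^T\widehat\Lambda x\le\ell_0$. The range of $Q_\perp$ is invariant under $\widehat\Lambda$, so $x^T\widehat\Lambda\Lambda x=\mu\,x^T\widehat\Lambda x\le\mu\ell_0$. Combining \eqref{eq:hlow}--\eqref{eq:phi},
\[
\mu/8-C\ell_0\le\mu\ell_0/s+C\sqrt{\ell_0(\mu+\ell_0)} .
\]
As $\ell_0/s\le1/c_0\le1/32$, this implies $\mu\lesssim\ell_0$.
\endproof

\subsubsection{Accuracy of the semi-norm}

\begin{proposition}\label{prop:emb}
There is an absolute constant $C$ with the following property. Let $\dim\cM\le L$, $0<\delta\le1/2$, $t=\ln(2L/\delta)$ and $K\ge C\sqrt{(L+t)t}$.
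\begin{itemize}
\item[(i)] With probability at least $1-\delta$, for all $B,B'\in\cM$,
\[
|\langle B,B'\rangle_\star-\langle B,B'\rangle_F|\le\frac{C\sqrt{(L+t)t}}K\,\|B\|_F\|B'\|_F .
\]
\item[(ii)] For each fixed $B'\in\cM$, with probability at least $1-\delta$, for all $B\in\cM$,
\[
|\langle B,B'\rangle_\star-\langle B,B'\rangle_F|\le\frac{C\sqrt{(L+t)/\delta}}K\,\|B\|_F\|B'\|_F .
\]
\end{itemize}
\end{proposition}

\beginproof
We may assume $\dim\cM=L$ and $n>K$. We will discard a bounded number of events, each of probability $O(Le^{-t})$. After adding an absolute constant to $t$, which only affects $C$, their total probability is at most $\delta/2$. Set
\[
\ell=(L+t)/k,\qquad\eta=\sqrt{(L+t)t}/k .
\]
For $C$ large enough we have $\eta\le1$. Note that $\ell t/k=\eta^2$, $t/k\le\eta$ and $k^2\ge L$.

\emph{Step 1: decomposition of the error.} Introduce the families
\[
\cB_{11}=Q^T\cB R,\quad\cB_{12}=Q^T\cB R_\perp,\quad\cB_{21}=Q_\perp^T\cB R,\quad\cD=Q_\perp^T\cB R_\perp,
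\]
which all have norm at most $1$. We have $\Lambda(\cB_{21})+\Lambda(\cD)=Q_\perp^T\Lambda Q_\perp$, and similarly for the transposes. By Lemma \ref{lem:defl}, applied to $\cM$ and to its transpose, and by (G1), we may assume that
\begin{equation}\label{eq:good}
\|\Lambda(\cB_{21})\|,\ \|\Lambda(\cD)\|,\ \|\Lambda(\cB_{12}^T)\|,\ \|\Lambda(\cD^T)\|\lesssim\ell,\qquad
\|\Psi^+\|,\ \|\Omega^+\|\le2/\sqrt s .
\end{equation}
Then $a,b\le4k/s\le1/8$, so $\theta=1-a-b-ab$. From now on we condition on $V_0,W_0,\Psi,\Omega$.

The matrices $Q_\perp^TW_1$ and $R_\perp^TV_1$ remain independent and Gaussian. Write the polar decompositions $\Psi^+=\Sigma_1O_1^T$ and $\Omega^+=O_2\Sigma_2$, where the $O_i\in\Rbb^{s\times k}$ have orthonormal columns and the $\Sigma_i$ are symmetric. Thus $\|\Sigma_i\|\le2/\sqrt s$, $\|\Sigma_1\|_F^2=a$ and $\|\Sigma_2\|_F^2=b$. The matrices
\[
\Gamma_1=Q_\perp^TW_1O_1,\qquad\Gamma_2=R_\perp^TV_1O_2,\qquad\Gamma_3=R_\perp^TV_1(O_2)_\perp
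\]
are independent and Gaussian. Let $G=\Sigma_1\Gamma_1^T$ and $H=\Gamma_2\Sigma_2$. Then
\[
B-\widehat B=(I-Q\Psi^+W_1^T)B(I-V_1\Omega^+R^T)=(Q_\perp-QG)\,Q_\perp^TBR_\perp\,(R_\perp^T-HR^T).
\]
Moreover $R^TV_1(I-\Omega^+\Omega)=0$. For $B=\cB(z)$, omitting the argument $z$, we obtain
\[
\|B\|_\star^2=\|\cB_{11}-G\cD H\|_F^2+\|\cB_{12}+G\cD\|_F^2+\|\cB_{21}+\cD H\|_F^2+\frac\theta{s-k}\|\cD\Gamma_3\|_F^2 .
\]
Let $Z$ be the matrix with entries $\langle B_i,B_j\rangle_\star-\langle B_i,B_j\rangle_F$, and let $\cY=\cD H$. Since $a+b+ab+\theta=1$, the matrix $Z$ is the symmetric part of
\[
(1+a)Z_1+Z_2+\theta Z_3+2Z_4+2Z_5+Z_6-2Z_7,
\]
where
\begin{gather*}
Z_1=\Gr(\cY)-b\Gr(\cD),\quad Z_2=\Gr(G\cD)-a\Gr(\cD),\quad Z_3=\frac{\Gr(\cD\Gamma_3)}{s-k}-\Gr(\cD),\\
Z_4=\Gr(\cB_{21},\cY),\qquad Z_5=\Gr(\cB_{12},G\cD),\\
Z_6=\Gr(G\cY)-a\Gr(\cY),\qquad Z_7=\Gr(\cB_{11},G\cY).
\end{gather*}
For (i), it suffices to show that $\|Z_j\|\lesssim\eta$ for each $j$.

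\emph{Step 2: terms involving one Gaussian matrix.} Lemma \ref{lem:quad}, applied to $\cD$ or $\cD^T$, gives for $j=1,2,3$
\[
v(Z_j)\lesssim\ell/k,\qquad\|Z_j\|\lesssim\sqrt{\ell t/k}+(1+\ell)t/k\lesssim\eta .
\]
The entries of $Z_4$ are centered and jointly normal, and
\[
\Ebb(z^TZ_4z')^2\le\frac4s\|\cD(z')^T\cB_{21}(z)\|_F^2 .
\]
Take one of $z,z'$ to be a unit vector, and sum over the canonical basis in the other. By \eqref{eq:good} this gives $v(Z_4)\lesssim\ell/k$, so $\|Z_4\|\lesssim\eta$ by (G3). The same two bounds hold for $Z_5$, by transposition.

\emph{Step 3: bounds on $\cY$.} Let $\rho=(1+\ell)t$. Let $\Pi$ be the spectral projector of $\Lambda(\cB_{11}^T)$ associated with the eigenvalues larger than $L/\rho$, and let $J=(\Lambda(\cB_{11}^T)(I-\Pi))^{1/2}$. Since $\trace\Lambda(\cB_{11}^T)\le L$,
\[
\|\Pi\|_F^2\le\rho,\qquad\|J\|_F^2\le L,\qquad\|J\|^2\le L/\rho .
\]
Outside an event of probability $O(Le^{-t})$ which depends only on $\Gamma_2$,
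\begin{equation}\label{eq:Y}
\|\cY\|^2\lesssim1,\qquad\|\cY\Pi\|^2\lesssim\rho/k,\qquad\|\cY J\|^2\lesssim\ell,\qquad\|\Lambda(\cY^T)\|\lesssim\ell .
\end{equation}
The first three bounds are \eqref{eq:quad2} for $\cD$, with $\Sigma=\Sigma_2$, $\Sigma_2\Pi$ and $\Sigma_2J$. For the last one, we note that $\|\Lambda(\cY^T)\|\le\frac4s\|\Lambda(\cD^T)^{1/2}\Gamma_2\|^2$ and apply Lemma \ref{lem:ell} to the family $z\mapsto z^T\Lambda(\cD^T)^{1/2}$, for which $[\cdot]^2\lesssim\ell$.

\emph{Step 4: terms involving two Gaussian matrices.} We condition also on a value of $\Gamma_2$ satisfying \eqref{eq:Y}. Lemma \ref{lem:quad} for $\cY^T$ gives $v(Z_6)\lesssim\ell/k$ and $\|Z_6\|\lesssim\eta$. We split $Z_7=Z'+Z''$, with
\[
Z'=\Gr(\cB_{11}(I-\Pi),G\cY),\qquad Z''=\Gr(\cB_{11},G\cY\Pi).
\]
Both have centered jointly normal entries. For the first,
\[
\Ebb(z^TZ'z')^2\le\frac4s\|\cB_{11}(z)(I-\Pi)\cY(z')^T\|_F^2 .
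\]
Summing as in Step 2 gives $v(Z')\le\frac4s\max(\|\Lambda(\cY^T)\|,\|\cY J\|^2)\lesssim\ell/k$. Thus $\|Z'\|\lesssim\eta$ by (G3).

For $Z''$ we distinguish two cases. If $\ell\ge1$, then $\rho/k\le2\eta^2$. Applying \eqref{eq:quad2} to $(\cY\Pi)^T$, with $\alpha\lesssim\eta^2$ and $\beta\lesssim\ell$, yields
\[
\|Z''\|^2\le\|G\cY\Pi\|^2\lesssim\eta^2+(\eta^2+\ell)t/k\lesssim\eta^2 .
\]
If $\ell<1$, then for unit vectors $z,z'$ the variance of $z^TZ''z'$ is at most $\frac4s\|\cY\Pi\|^2\lesssim t/k^2$. The unit sphere has a $1/4$-net with at most $9^L$ points, and $\|Z''\|$ is at most twice the maximum of $|z^TZ''z'|$ over pairs of points of the net. A union bound gives $\|Z''\|\lesssim\sqrt{(L+t)t}/k=\eta$ with probability at least $1-2e^{-t}$. This proves (i).

\emph{Step 5: one fixed argument.} We have shown that $v(Z_j)\lesssim\ell/k$ for $j\le5$, and for $j=6$ conditionally on any $\Gamma_2$ satisfying \eqref{eq:Y}. For $Z_7$, averaging over both $\Gamma_1$ and $\Gamma_2$ gives, for unit vectors $z,z'$,
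\[
\Ebb(z^TZ_7z')^2=\|\Sigma_1\cB_{11}(z)\Sigma_2\|_F^2\,\|\cD(z')\|_F^2\le16/s^2 .
\]
Hence $v(Z_7)\le16L/s^2\lesssim\ell/k$. For a fixed unit vector $z'$, we apply Markov's inequality to each $\|Z_jz'\|^2+\|Z_j^Tz'\|^2$. Outside a further event of probability $\delta/2$, we get $\|Zz'\|^2\lesssim\ell/(k\delta)=(L+t)/(k^2\delta)$, which is (ii).
\endproof

\subsection{Quasi-optimality of the projection}

Let $Y$ be a nonempty closed convex subset of $Y_m$. It may be $Y_m$ itself, or one of the cones $Y_m^+$ and $Y_m^{\bar\kappa}$ used in \cite{ZN} to ensure invertibility. As in \cite[Proposition 2.5]{ZN}, the interpolation points are fixed independently of the random vectors. Given a space $\cM$ containing $I$ and $Y_mA(\xi)$, we define
\begin{equation}\label{eq:proj}
P_m(\xi)\in\operatorname*{argmin}_{P\in Y}\|I-PA(\xi)\|_\star .
\end{equation}

\begin{proposition}[Main result]\label{prop:main}
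Let $\xi\in\Xi$, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $t=\ln(2m/\delta)$. Let $\cM=\spn\{I,P_1A(\xi),\dots,P_mA(\xi)\}$, and assume that
\begin{equation}\label{eq:K}
K\ge C\sqrt{\frac{(m+t)\,t}\varepsilon}
\qquad\text{or}\qquad
K\ge C\sqrt{(m+t)\Big(t+\frac1{\varepsilon\delta}\Big)},
\end{equation}
where $C$ is an absolute constant. Then, with probability at least $1-\delta$, problem \eqref{eq:proj} has a unique solution, and
\begin{equation}\label{eq:qo}
\|I-P_m(\xi)A(\xi)\|_F\le\sqrt{1+\varepsilon}\ \min_{P\in Y}\|I-PA(\xi)\|_F .
\end{equation}
The computation uses $K$ products with each $P_i$ and $K$ products with each $P_i^T$, all non-adaptive.
\end{proposition}

\beginproof
Let $E=I-P^*A(\xi)$, where $P^*$ attains the minimum in \eqref{eq:qo}, and let $\gamma=\sqrt\varepsilon/2$. With probability at least $1-\delta$, every $B\in\cM$ satisfies
\begin{equation}\label{eq:two}
\|B\|_\star^2\ge\tfrac12\|B\|_F^2,\qquad|\langle E,B\rangle_\star-\langle E,B\rangle_F|\le\gamma\|E\|_F\|B\|_F .
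\end{equation}
Under the first condition in \eqref{eq:K}, this follows from Proposition \ref{prop:emb}(i). Under the second, we use (i) for the first inequality and (ii) for the other, each with $\delta/2$; this is legitimate because $E$ is deterministic.

The first inequality gives existence and uniqueness. Write $I-P_m(\xi)A(\xi)=E+D$. The optimality conditions of the two convex problems are $\langle E,D\rangle_F\ge0$ and $\langle E+D,D\rangle_\star\le0$. The latter and \eqref{eq:two} imply
\[
\tfrac12\|D\|_F^2+\langle E,D\rangle_F\le\gamma\|E\|_F\|D\|_F .
\]
It follows that $\|D\|_F\le2\gamma\|E\|_F$, and then that
\[
\|E+D\|_F^2-\|E\|_F^2=\|D\|_F^2+2\langle E,D\rangle_F\le4\gamma^2\|E\|_F^2=\varepsilon\|E\|_F^2 .
\]
Finally, Algorithm \ref{alg} only needs $P_i(A(\xi)V)$ and $(P_i^TW)^TA(\xi)$.
\endproof

The passage from an accuracy $\gamma$ to a factor $1+O(\gamma^2)$ is the usual one for sketched least squares, see \cite{Epp}. The bound \eqref{eq:qo} has no additive term. In particular, it gives the interpolation property $P_m(\xi_i)=P_i$ whenever $P_i\in Y$.

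\subsection{Computation in a multi-query context}

The same matrices $V$ and $W$ can be used for all values of the parameter.

\begin{proposition}\label{prop:unif}
Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. In each of the following cases, with probability at least $1-\delta$, inequality \eqref{eq:qo} holds for all $\xi\in\Xi$ simultaneously.
\begin{itemize}
\item[(a)] $\Xi$ is finite, $\cM$ is chosen for each $\xi$ as in Proposition \ref{prop:main}, and $K\ge C\sqrt{(m+t)t/\varepsilon}$ with $t=\ln(2m\,\#\Xi/\delta)$.
\item[(b)] $\Xi$ is arbitrary, $A(\xi)=\sum_{q=1}^{m_A}\Phi_q(\xi)A_q$ with scalar functions $\Phi_q$, the space $\cM$ is spanned by $I$ and all $P_iA_q$, and $K\ge C\sqrt{(mm_A+t)t/\varepsilon}$ with $t=\ln(2mm_A/\delta)$.
\end{itemize}
On the same event, $\|I-PA(\xi)\|_\star^2$ approximates $\|I-PA(\xi)\|_F^2$ with relative error at most $\sqrt\varepsilon/2$, for all $P\in Y_m$ and $\xi\in\Xi$.
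\end{proposition}

\beginproof
In case (a), we apply Proposition \ref{prop:emb}(i) for each $\xi$ with failure probability $\delta/\#\Xi$. In case (b), we apply it once with $L=mm_A+1$. In both cases, the inner product is preserved to relative accuracy $\sqrt\varepsilon/2$ on $\spn\{I\}+Y_mA(\xi)$ for every $\xi$. This gives the last claim, and also \eqref{eq:two}, from which \eqref{eq:qo} was deduced deterministically.
\endproof

In case (b), the numbers $\langle P_iA_q,P_jA_{q'}\rangle_\star$ and $\langle I,P_iA_q\rangle_\star$ are computed offline. For a new $\xi$, the quadratic problem \eqref{eq:proj} in $m$ unknowns is then assembled in $O(m^2m_A^2)$ operations. The online cost is independent of $n$, as in \cite{ZN}.

\begin{remark}
Case (b) uses $2K$ products with each generator $P_iA_q$, which amounts to $(m_A+1)K$ solves per interpolation point. A purely left-sided embedding of $\cM$ uses $O(mm_A/\varepsilon)$ vectors, but shares its solves among the $A_q$. Up to logarithms, the saving in solves in case (b) therefore occurs when $m_A\ll m/\varepsilon$.
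\end{remark}

\section{Lower bounds on the number of products}\label{sec:lower}

\subsection{Semi-norms chosen independently of the space}

The semi-norms of \cite{ZN,BNP} are drawn without reference to $\cM$. No construction of this kind has a sublinear number of columns, even with products on both sides.

\begin{proposition}\label{prop:obl}
Let $n\ge L$. Let $V,W\in\Rbb^{n\times K}$ and a semi-norm $N$ on $\Rbb^{n\times n}$ have any joint distribution such that $N(B)=0$ whenever $BV=0$ and $W^TB=0$. Assume that for every $L$-dimensional space $\cM$, with probability at least $5/6$,
\begin{equation}\label{eq:obl}
\tfrac12\|B\|_F^2\le N(B)^2\le\tfrac32\|B\|_F^2\qquad\text{for all }B\in\cM .
\end{equation}
Then $K\ge L/24$.
\end{proposition}

\beginproof
Fix an $L$-dimensional space $X\subset\Rbb^n$. Draw $x$ and $y$ uniformly on its unit sphere, independently of $(V,W,N)$. Write $x=x_1+x_2$ and $y=y_1+y_2$, where $x_2$ and $y_2$ are the orthogonal projections on $X\cap\ker W^T$ and $X\cap\ker V^T$ respectively. Then $\Ebb\|x_1\|^2$ and $\Ebb\|y_1\|^2$ are at most $K/L$.

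The reflected vector $x'=x_1-x_2$ is also uniform and independent of $(V,W,N)$. So, with probability at least $1/2$, \eqref{eq:obl} holds on the three spaces $\{wy^T\}$, $\{xw^T\}$ and $\{x'w^T\}$, where $w$ runs over $X$. We have
\[
xy^T=x_1y^T+\tfrac12xy_1^T-\tfrac12x'y_1^T+x_2y_2^T,\qquad N(x_2y_2^T)=0 .
\]
On this event, the triangle inequality gives $1\le\sqrt3(\|x_1\|+\|y_1\|)$. Therefore $1/6\le\Ebb(\|x_1\|+\|y_1\|)^2\le4K/L$.
\endproof

\subsection{Arbitrary adaptive algorithms}

We now consider any randomized algorithm whose only access to the $P_i$ is through products $P_ix$ and $P_i^Tx$. The index $i$, the side and the vector $x$ may depend on all earlier answers, so the effort may be distributed unevenly among the inverses. The output is a vector $\lambda$, defining $P_m(\xi)=\sum_i\lambda_iP_i$. The proof uses the fact that the unexplored part of a Gaussian matrix stays Gaussian, a common tool for such bounds (see \cite{Fix} for a related argument).

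\begin{proposition}\label{prop:low}
There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $m\ge2$, $0<\varepsilon\le\varepsilon_0$ and $n\ge\sqrt{m/\varepsilon}$. An algorithm which achieves \eqref{eq:goal} with probability at least $2/3$, for $A(\xi)=I$ and all invertible $P_1,\dots,P_m$, uses at least $c\,m^{3/2}/\sqrt\varepsilon$ products in the worst case.
\end{proposition}

\beginproof
Let $p=m-1$ and $d=\lfloor c_1\sqrt{p/\varepsilon}\rfloor$. The constant $c_1\le1/2$ is fixed at the end, and $\varepsilon_0\le1/12$ is then taken small enough that $d^2/p$ is as large as needed. Note that $n\ge2d$. For $X\in\Rbb^{d\times d}$, let $\iota(X)$ be the $n\times n$ matrix with $X$ in rows $1,\dots,d$ and columns $d+1,\dots,2d$, and zeros elsewhere. With independent $d\times d$ Gaussian matrices $\Gamma_1,\dots,\Gamma_p$, set
\[
P_i=I+\iota(I_d-\Gamma_i)\quad(i\le p),\qquad P_m=I+\iota(I_d).
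\]
These matrices are unit triangular, hence invertible. It suffices to show that a deterministic algorithm using at most $pd/4$ products succeeds on this random input with probability less than $2/3$.

\emph{Success requires estimating the traces of the $\Gamma_i$.} Let $f(\mu)=\|I_d-\sum_{i\le p}\mu_i\Gamma_i\|_F^2$. Its minimum $f^*$ satisfies $0<f^*\le d\le n/2$ almost surely. If $\tau=\sum_{i\le m}\lambda_i$ is nonzero and $\mu_i=\lambda_i/\tau$, then
\[
\Big\|I-\sum_i\lambda_iP_i\Big\|_F^2=n(1-\tau)^2+\tau^2f(\mu)\ge\Big(\frac1n+\frac1{f(\mu)}\Big)^{-1},
\]
with equality for the best $\tau$. If $\tau=0$, the squared residual is at least $n$. The optimal squared residual is thus $(1/n+1/f^*)^{-1}\le n/3$, and a successful output has $\tau\ne0$. Using $(1+\varepsilon)^{-2}\ge1-2\varepsilon$, success implies
\[
\frac1{f(\mu)}\ge\frac{1-2\varepsilon}{f^*}-\frac{2\varepsilon}n\ge\frac{1-3\varepsilon}{f^*},
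\qquad\text{so that}\qquad f(\mu)-f^*\le4\varepsilon d .
\]
Let $M_{ij}=\langle\Gamma_i,\Gamma_j\rangle_F$ and $y_i=\trace\Gamma_i$. Then $f(\mu)-f^*=\|M^{1/2}(\mu-M^{-1}y)\|^2$. By (G1), for $d^2/p$ large enough, we have $M\succeq d^2I/2$ and $\|d^2M^{-1}-I\|\le c_1$ with probability at least $0.9$. By Markov's inequality, $\|y\|^2\le10pd$ with probability at least $0.9$. On these two events, success implies
\begin{equation}\label{eq:trace}
\|d^2\mu-y\|\le\sqrt{8\varepsilon d^3}+c_1\sqrt{10pd}\le6c_1\sqrt{pd}.
\end{equation}

\emph{The traces remain uncertain.} A product with $P_i$ or $P_i^T$, $i\le p$, is equivalent to one product with $\Gamma_i$ or $\Gamma_i^T$. Given the earlier answers, it is a fixed linear observation of $\Gamma_i$. By induction on the number of products, the $\Gamma_i$ are independent conditionally on all the answers, and $\Gamma_i$ has the law of a known matrix plus $\Pi_i\widetilde\Gamma_i\Pi_i'$. Here $\widetilde\Gamma_i$ is Gaussian, and $\Pi_i,\Pi_i'$ project on the orthogonal complements of the left and right vectors applied to $\Gamma_i$.

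If $q_i$ products involved $\Gamma_i$, the ranges of $\Pi_i$ and $\Pi_i'$ share a subspace of dimension at least $d-q_i$. The $y_i$ are therefore conditionally independent normal variables, with variances $\|\Pi_i\Pi_i'\|_F^2\ge d-q_i$. As $\sum_iq_i\le pd/4$, at least $r=\lceil p/2\rceil$ of these variances are at least $d/2$. The vector $\mu$ is determined by the answers, and the probability of a ball under a normal law is largest when the ball is centered at the mean. The conditional probability of \eqref{eq:trace} is hence at most
\[
\Pbb(\chi_r^2\le144c_1^2r)\le(144\,e\,c_1^2)^{r/2}\le0.1
\]
for $c_1$ small enough. The algorithm succeeds with probability at most $0.3$. Since $pd/4\ge c\,m^{3/2}/\sqrt\varepsilon$, the proof is complete.
\endproof

\subsection{Comparison and comments}

Table \ref{tab} collects the bounds for a fixed failure probability. The lower bound in its middle column follows from Proposition \ref{prop:low}: by the proof of Proposition \ref{prop:main}, a semi-inner product of relative accuracy $\eta\le1/2$ yields \eqref{eq:goal} with $\varepsilon=2\eta^2$.

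\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
& Columns for accuracy $\eta$ on $\cM$ & Total solves for \eqref{eq:goal}\\\hline
Zahm and Nouy \cite{ZN} & $\eta^{-2}(L\ln(2/\eta)+\ln n)$ & $m\varepsilon^{-2}(m\ln(2/\varepsilon)+\ln n)$\\\hline
Later bounds \cite{BNP,Epp} & $L/\eta^2$ & $m^2/\varepsilon$\\\hline
Propositions \ref{prop:emb} and \ref{prop:main} & $\sqrt{L\ln L}/\eta$ & $m^{3/2}(\varepsilon^{-1/2}+\sqrt{\ln m})$\\\hline
Lower bound & $\sqrt L/\eta$ & $m^{3/2}\varepsilon^{-1/2}$\\\hline
\end{tabular}
\caption{Orders of magnitude for fixed $\delta$, small $\eta$ and $\varepsilon$, and large $n$.}
\label{tab}
\end{table}

These are worst-case counts of products, in exact arithmetic. For $L$ generators, Algorithm \ref{alg} also needs $O(nL^2K^2)$ operations of dense linear algebra, the matrices $\widehat B$ being kept in factored form. The constants have not been optimized and no numerical experiments are reported. On particular problems, such as those tested in \cite{ZN}, far fewer vectors may be enough.

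\section{Conclusion}

We have shown that the Frobenius inner product on a space of implicit matrices can be estimated, from Gaussian products on both sides, with nearly quadratically fewer vectors than previously known. For the interpolation of $m$ inverse operators with a fixed probability of success, the number of solves falls from $O(m^2/\varepsilon)$ to $O(m^{3/2}(\varepsilon^{-1/2}+\sqrt{\ln m}))$. Convex constraints and the offline-online decomposition are preserved. For $\varepsilon\le\min(\varepsilon_0,1/\ln m)$ and $n\ge\sqrt{m/\varepsilon}$, the black-box complexity of the problem is $\Theta(m^{3/2}/\sqrt\varepsilon)$, and adaptivity does not reduce its order. For $1/\ln m<\varepsilon\le\varepsilon_0$, the two bounds differ by a factor of order at most $\sqrt{\ln m}$, and we do not know whether it can be removed.

\end{document}
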